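\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbb M}\newcommand{\BB}{\mathbb B}
\newcommand{\cM}{\mathcal M}\newcommand{\cF}{\mathcal F}\newcommand{\cE}{\mathcal E}
\newcommand{\br}{\mathbf r}\newcommand{\one}{\mathbf 1}\newcommand{\hA}{\widehat A}
\newcommand{\nt}[1]{\|#1\|_{\ell_2}}\newcommand{\ns}[1]{\|#1\|_{\ell_\infty}}
\newcommand{\nr}[1]{\|#1\|_{\br}}\newcommand{\nL}[1]{\|#1\|_{L^s}}
\newcommand{\tH}{\widetilde H}

\title{Two Replicates Suffice: Sup-norm Bounds for Low Rank\\ Tensor Denoising under Dependent Sub-Gaussian Noise}
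\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sharp entry-wise bounds for noisy low rank matrices and tensors have relied on independence inside the noise array. We show that a second copy of the data can replace this assumption. We observe two independent noisy copies of a tensor of order $k\ge2$ with known multilinear ranks. Each noise tensor is $\sigma$-sub-Gaussian as a vector, and the joint law of its entries is otherwise arbitrary and unknown. We analyze an iteration that alternates between the copies. For bounded ranks, dimensions of order $d$ and coherence $\mu$, its sup-norm error is $O(\sigma(\mu/\sqrt d)^{k-1}\sqrt{\log d})$ once the smallest nonzero singular value $\lambda$ of the unfoldings exceeds $C\sigma\sqrt{d\log d}$. It can be initialized in polynomial time if also $\lambda\ge C\sigma d^{k/4}$. No other eigengap and no bound on the condition number is needed. One copy is not enough. For rank one tensors, the minimax relative sup-norm error with two copies is of order $1\wedge(\sigma\sqrt{d\log d}/\lambda)$, as for i.i.d.\ Gaussian noise, while with one copy it has the extra term $1\wedge(\sigma^2d^{3/2}/\lambda^2)$. We also bound linear forms of the singular subspaces of fat matrices, with an application to exact clustering. The proofs treat the two copies as the parties of a communication protocol.
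\end{abstract}

\section{Introduction}

Nearly low rank matrices and tensors arise in imaging, network analysis and genomics. A standard tool for extracting the low rank part is the higher order singular value decomposition (HOSVD), whose accuracy in the Euclidean norm is well understood \citep{ZX}. Many tasks, however, depend on single coordinates. A cluster label is the sign of one entry of a singular vector, and a planted sub-tensor is located entry by entry.

\citet{XZ} studied such errors in the model $Y=A+Z$, where $Z$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. For an incoherent $d\times d\times d$ tensor of rank one with singular value $\lambda\gg\sigma d^{3/4}$, their estimator satisfies, up to logarithmic factors,
\begin{equation}\label{eq:XZ}
\ns{\hA-A}=O_p\Big(\frac\sigma d+\frac{\sigma^2}\lambda\Big).
\end{equation}
Following \citet{KX}, they estimate a scalar bias from two independent noisy copies of $A$, which gene expression studies often provide. Later work dispensed with the second copy and obtained sharper rates and limit laws, for Gaussian noise \citep{XZZ} and for independent heteroskedastic entries \citep{CLCPC,AZ}. For matrices, \citet{AFWZ} assume row-wise and column-wise independence, and \citet{ALP} allow dependence within independent rows.

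Some such independence underlies all the sharp entry-wise bounds that we know of, because they are proved by rotational invariance, by counting moments, or by leaving out one row. Yet measurement errors are often correlated along every mode, in ways that the analyst does not know. This article asks whether sharp sup-norm bounds survive in that situation. With one copy they do not, and with two copies they do.

We observe
\begin{equation}\label{eq:model}
Y^{(i)}=A+Z^{(i)}\in\RR^{d_1\times\cdots\times d_k},\qquad i=1,2,
\end{equation}
where $Z^{(1)}$ and $Z^{(2)}$ are independent of each other and each is \emph{$\sigma$-sub-Gaussian}:
\begin{equation}\label{eq:SG}
\EE\exp\langle Z^{(i)},T\rangle\le\exp(\sigma^2\nt T^2/2)\quad\text{for every tensor }T.
\end{equation}
Nothing else is assumed about the noise, and the two laws may differ. Condition \eqref{eq:SG} covers every centered Gaussian tensor whose covariance operator has norm at most $\sigma^2$, every contraction of an array of independent centered $\sigma$-sub-Gaussian variables, and every mixture of such laws.

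To illustrate the results, let $A$ be a $d\times\cdots\times d$ tensor of rank one with $\nt A\ge\lambda$. Theorem~\ref{thm:minimax} shows that the minimax value of $\ns{\hA-A}/\ns A$ over all such signals and noises is of order
\begin{equation}\label{eq:rates}
1\wedge\Big(\frac{\sigma\sqrt{d\log d}}\lambda+\frac{\sigma^2d^{3/2}}{\lambda^2}\Big)\ \text{ with one copy},\qquad
1\wedge\frac{\sigma\sqrt{d\log d}}\lambda\ \text{ with two copies}.
\end{equation}
The second rate is also the rate for i.i.d.\ Gaussian noise. Thus the second copy lowers the threshold for sup-norm consistency from $\sigma d^{3/4}$ to $\sigma\sqrt{d\log d}$, even for matrices and with unlimited computation. For incoherent tensors of order three, the first rate corresponds to the two terms of \eqref{eq:XZ}.

Our main result, Theorem~\ref{thm:main}, treats general multilinear ranks. For bounded ranks and $\lambda\ge C\sigma\sqrt d$, it expands the entries of an explicit estimator around the projection of the noise onto the tangent space at $A$. Theorem~\ref{thm:fat} is a one-sided counterpart for the singular subspaces of fat matrices.

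The estimator improves its current fit using $Y^{(1)}$, then $Y^{(2)}$, then $Y^{(1)}$ again, and so on. The analysis would be easy if each of the $O(\log d)$ steps used a fresh copy. The difficulty is that after two steps the fit depends on both copies, and there is no independent row to leave out. We regard the copies as two parties who exchange rounded iterates. Given the transcript they remain independent, and each has revealed about $d$ numbers per round, up to logarithmic factors. We show that a party can therefore anticipate only a small part of the next increment sent by the other, and that this small part does not accumulate.

The closest earlier works are \citet{CCF} and \citet{BCLL}, who use asymmetric matrices built from two samples to remove spectral bias. The first assumes independent noise entries. The second studies outlier eigenvalues of $Y^{(1)}Y^{(2)\top}$ for noise $\Sigma X$, where $X$ has independent entries and $\Sigma-I$ has fixed rank but may be large. We take the use of this product from them. Sample splitting for tensor inference appears in \citet{MX}. Conditioning on a transcript is the standard device in lower bounds for pointer chasing \citep{NW}, and a similar use of two sources occurs in alternating extraction \citep{DP}. What is new here is the resulting bound for alternating products of sub-Gaussian matrices with arbitrary dependence (Proposition~\ref{prop:prod}), its nonlinear version for tensors, and the statistical consequences.

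Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the main results, and Section~\ref{sec:app} applies them to clustering and sub-tensor localization. Proofs are in Section~\ref{sec:proofs}, with the geometric lemmas and the initialization treated in the Appendix.

\section{Preliminaries on Tensors and Tangent Spaces}\label{sec:prelim}

\subsection{Notations}
The order $k\ge2$ is fixed. The letters $C,c,C_1,c_0,\dots$ denote positive constants that depend only on $k$. We write $\|\cdot\|$ for the operator norm, $\nt\cdot$ for the Euclidean norm of vectors, matrices, tensors and linear maps, $\ns\cdot$ for the largest absolute entry, and $\|U\|_{2,\infty}$ for the largest Euclidean norm of a row. For an orthogonal projector $P$ we put $P^\perp=I-P$.

The mode-$j$ unfolding is $\cM_j$, and $X\times_jM$ multiplies the mode-$j$ fibers of $X$ by $M$. We abbreviate $X\cdot(M_l)=X\times_1M_1\cdots\times_kM_k$ and $M_{-j}=\bigotimes_{l\ne j}M_l$, so that $\cM_j(X\cdot(M_l))=M_j\cM_j(X)M_{-j}^\top$.

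\subsection{HOSVD and Tangent Spaces}
Let $\MM$ be the set of tensors whose unfoldings have ranks exactly $\br=(r_1,\dots,r_k)$. Throughout, $A\in\MM$ and $\br$ is known. Put
\[
d=\max_jd_j,\qquad r=\max_jr_j,\qquad D=rd+r_1\cdots r_k .
\]
We assume that $d$ exceeds a constant. For $B\in\MM$, write the thin SVDs as $\cM_j(B)=U_j\Lambda_jH_j^\top$, and let $\underline\Lambda(B)$ be the smallest diagonal entry of all the $\Lambda_j$. We have $H_j=U_{-j}\tH_j$, where $\tH_j$ has orthonormal columns. The orthogonal projector onto the tangent space of $\MM$ at $B$ is \citep{KL}
\begin{equation}\label{eq:P}
P_BX=X\cdot(U_lU_l^\top)+\sum_{j=1}^k\cM_j^{-1}\big((I-U_jU_j^\top)\cM_j(X)H_jH_j^\top\big).
\end{equation}
The $k+1$ summands are mutually orthogonal projections of $X$. If the tangent space at $A$ were known, least squares on it would have error $P_AZ$. This is our benchmark.

\section{Main Results}\label{sec:main}

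\subsection{Perturbation of Linear Forms of Singular Subspaces}
The HOSVD works with unfoldings, which are fat matrices, so we begin with $k=2$. Let $A=U\Lambda H^\top\in\RR^{n_1\times n_2}$ have rank $r$ and smallest nonzero singular value $\lambda$, and put $n=n_1+n_2$. Let $\widehat\Pi$ be the spectral projector of the non-symmetric matrix $Y^{(1)}Y^{(2)\top}$ for its $r$ eigenvalues of largest modulus. It is in general an oblique projector.

\begin{theorem}\label{thm:fat}
Assume \eqref{eq:model}, \eqref{eq:SG}, $n_1\ge3$ and $\lambda\ge C_1\sigma(n_1n\log n_1)^{1/4}$. Let $r+\log n\le s\le n_1/\log n_1$ and
\[
\eta=\sqrt s\,\Big(\frac\sigma\lambda+\frac{\sigma^2\sqrt n}{\lambda^2}\Big).
\]
For any fixed unit vectors $x,y\in\RR^{n_1}$, with probability at least $1-Ce^{-s}$, the projector $\widehat\Pi$ is well defined and
\[
\big|x^\top(\widehat\Pi-UU^\top)y\big|\le C\eta\,\big(\nt{U^\top x}+\nt{U^\top y}+\eta\big).
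\]
\end{theorem}

\begin{remark}
For a singular vector $u$ of $A$, the theorem gives $|\langle\widehat\Pi u-u,x\rangle|\le C\eta$. For a rank one tensor of size $d\times d\times d$, this is the rate of \citet[Theorem 1]{XZ} for i.i.d.\ Gaussian noise, and there is no bias to correct. Our signal condition is stronger than theirs by the factor $(\log d)^{1/4}$.
\end{remark}

\subsection{Low Rank Tensor Denoising and Entry-wise Deviation Bound}
For $B\in\MM$ with factors $U_j,H_j$, and for any tensor $Y$, define
\begin{equation}\label{eq:F}
F(B,Y)=Y\cdot(W_jU_j^\top),\qquad W_j=\cM_j(Y)H_j\big(U_j^\top\cM_j(Y)H_j\big)^{-1}.
\end{equation}
If an inverse does not exist, set $F(B,Y)=B$. This is the orthographic retraction \citep{AM}: it returns the point of $\MM$ whose residual is orthogonal to the tangent space at $B$.

\medskip\noindent\textbf{Algorithm 1 (alternating between replicates).} Given $\hA_0\in\MM$, put $t_*=\lceil\log_2D\rceil$. For $t=1,\dots,2t_*$, compute
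\[
\hA_t=F(\hA_{t-1},Y_t),\qquad\text{where $Y_t=Y^{(1)}$ for odd $t$ and $Y_t=Y^{(2)}$ for even $t$.}
\]
Output $\hA^{(1)}=\hA_{2t_*-1}$ and $\hA^{(2)}=\hA_{2t_*}$.
\medskip

The algorithm does not use $\sigma$, and $\hA_0$ may depend on both copies in any way. From now on $\lambda=\underline\Lambda(A)$ and
\[
\cE_0=\{\hA_0\in\MM,\ \nt{\hA_0-A}\le c_0\lambda\},
\]
where $c_0$ is the constant of Lemma~\ref{lem:stab}. In the next theorem and its corollary, $U_j$ are the factors of $A$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model}, \eqref{eq:SG} and $\lambda\ge C_1\sigma\sqrt{rD}$. Put $\theta=\max\{\sigma\sqrt{rD}/\lambda,\,1/D\}$. Let $\log D\le s\le D$ and $i\in\{1,2\}$. Each of the following bounds holds on $\cE_0$, outside an event of probability at most $Ce^{-s}$.

(a) For any fixed linear map $L$,
\[
\nt{LP_A(\hA^{(i)}-A-Z^{(i)})}\le C\theta\sigma\big(\nt L+\sqrt s\,\|L\|\big).
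\]

(b) For any fixed unit vectors $x_j\in\RR^{d_j}$, put $T=x_1\otimes\cdots\otimes x_k$, $\alpha_j=\nt{U_j^\top x_j}$ and $w=\sigma\sqrt{r+s}/\lambda$. Then
\[
\big|\langle\hA^{(i)}-A-P_AZ^{(i)},T\rangle\big|\le C\theta\sigma\sqrt s\sum_{j=1}^k\prod_{l\ne j}\alpha_l+C\lambda\sum_{J\subset[k],\,|J|\ge2}w^{|J|}\prod_{l\notin J}\alpha_l .
\]
\end{theorem}

The last sum accounts for products of first order errors in different modes, which occur for i.i.d.\ noise as well.

\begin{corollary}\label{cor:sup}
Assume \eqref{eq:model}, \eqref{eq:SG} and $\lambda\ge C_1\sigma(\sqrt{rD}+\sqrt{d\log d})$. On $\cE_0$, outside an event of probability at most $d^{-10}$,
\[
\ns{\hA^{(i)}-A}\le C\sigma\sqrt{\log d}\,\sum_{j=1}^k\prod_{l\ne j}\|U_l\|_{2,\infty}.
\]
On the same event, the mode-$j$ singular subspace of $\hA^{(i)}$ is spanned by a matrix $W_j$ with $U_j^\top W_j=I$ and $\|W_j-U_j\|_{2,\infty}\le C\sigma\sqrt{r+\log d}/\lambda$.
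\end{corollary}

\begin{proposition}\label{prop:init}
Assume \eqref{eq:model}, \eqref{eq:SG} and $\lambda\ge C_1\sigma\sqrt{rD}$.

(i) If $\hA_0$ is a best Euclidean approximation of $Y^{(1)}$ with multilinear ranks at most $\br$, then $\PP(\cE_0^c)\le2e^{-D}$. For $k=2$ this is the truncated SVD.

(ii) Let $\widehat Q_j$ project onto the top $r_j$ left singular vectors of $\cM_j(Y^{(1)})\cM_j(Y^{(2)})^\top$, and let $\hA_0=Y^{(1)}\cdot(\widehat Q_j)$. If also $\lambda\ge C_1\sigma(rd_1\cdots d_k)^{1/4}$, then $\PP(\cE_0^c)\le C\exp(-\min_jd_j)$.
\end{proposition}

\begin{remark}
Let $k=3$, $d_j\asymp d$, $r\le d^{1/4}$ and $\|U_j\|_{2,\infty}\le\mu\sqrt{r/d}$. For $\lambda\ge C\sigma r^{1/4}d^{3/4}$ we obtain a polynomial time estimator with
\[
\ns{\hA-A}=O_p\big(\sigma\mu^2r\sqrt{\log d}/d\big).
\]
Compared with \citet[Theorem 3]{XZ}, the second term of \eqref{eq:XZ} disappears, as do the eigengaps between nonzero singular values and the condition number. For bounded ranks, the signal strengths $\sigma\sqrt d$ and $\sigma d^{3/4}$ in Proposition~\ref{prop:init} are the statistical and the conjectured computational thresholds for i.i.d.\ Gaussian noise \citep{ZX}. We do not claim that our signal conditions are optimal in $r$. All bounds scale with the largest directional noise level $\sigma$.
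\end{remark}

\begin{remark}[Confidence intervals]
Suppose that the two noises are Gaussian with the same unknown covariance, that $\PP(\cE_0)\to1$ as $d\to\infty$, and that the bound in Theorem~\ref{thm:main}(b) with $s=\log D$ is of smaller order than the standard deviation of $\langle P_AZ^{(1)},T\rangle$. This last condition holds, for example, if $r=1$, $\alpha_j\asymp d^{-1/2}$, the covariance is at least $c\sigma^2I$, and $\lambda\gg\sigma\sqrt d\log d$. Then the standardized errors of $\hA^{(1)}$ and $\hA^{(2)}$ converge to two independent standard normal variables, and the ratio of their sum to their difference converges to a Cauchy variable. Hence
\[
\tfrac12\langle\hA^{(1)}+\hA^{(2)},T\rangle\pm\tfrac12\cot(\pi a/2)\,\big|\langle\hA^{(1)}-\hA^{(2)},T\rangle\big|
\]
covers $\langle A,T\rangle$ with probability tending to $1-a$. No covariance is estimated.
\end{remark}

\subsection{One Replicate versus Two}
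Let $d_1=\dots=d_k=d$ and $\nu\in\{1,2\}$. Define $\varepsilon_\nu(\lambda)$ as the infimum of all $\varepsilon$ for which some estimator based on $\nu$ independent copies satisfies
\[
\PP\big(\ns{\hA-A}>\varepsilon\ns A\big)\le1/4
\]
for every rank one $A$ with $\nt A\ge\lambda$ and every $\sigma$-sub-Gaussian noise law. No incoherence is imposed.

\begin{theorem}\label{thm:minimax}
For all $\lambda,\sigma>0$,
\[
\varepsilon_1(\lambda)\asymp1\wedge\Big(\frac{\sigma\sqrt{d\log d}}\lambda+\frac{\sigma^2d^{3/2}}{\lambda^2}\Big),\qquad
\varepsilon_2(\lambda)\asymp1\wedge\frac{\sigma\sqrt{d\log d}}\lambda .
\]
The lower bound for $\varepsilon_2$ already holds for i.i.d.\ $\mathcal N(0,\sigma^2)$ noise. The lower bound for $\varepsilon_1$ already holds for Gaussian noise with covariance between $\sigma^2I/2$ and $\sigma^2I$.
\end{theorem}

The extra term for one copy comes from a familiar feature of approximate factor models \citep{CR}: a small change of the loadings can be absorbed into the noise covariance.

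\section{Applications}\label{sec:app}

\subsection{High Dimensional Clustering}
Suppose that $n$ subjects with labels $\ell\in\{\pm1\}^n$ are each measured twice on $p$ features, so that $Y^{(i)}=\ell\beta^\top+Z^{(i)}\in\RR^{n\times p}$. Under \eqref{eq:SG}, the errors may be dependent across subjects and across features. Let $\widehat\ell$ be the sign vector of the first column of $\widehat\Pi$, computed with $r=1$.

\begin{theorem}\label{thm:cluster}
Let $n\ge3$ and $s_0=\log(n+p)\le cn/\log n$. If
\[
\nt\beta^2\ge C\sigma^2\big(s_0+\sqrt{ps_0/n}\big),
\]
then $\widehat\ell=\pm\ell$ with probability at least $1-1/n$. Conversely, let $p\ge C$ and $b^2\le\sigma^2p/(32\sqrt n)$. Every procedure based on one copy fails to recover $\pm\ell$ with probability at least $1/3$, for some $\ell$, some $\beta$ with $\nt\beta\ge b$, and some Gaussian noise with covariance between $\sigma^2I/2$ and $\sigma^2I$.
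\end{theorem}

When $\log p\lesssim\log n$, the sufficient condition has the order of the exact recovery threshold for i.i.d.\ Gaussian noise \citep{Nd}. For $p=n$, one copy requires $\nt\beta^2\gtrsim\sigma^2\sqrt n$, whereas $\nt\beta^2\ge C\sigma^2\log n$ suffices with two.

\subsection{Sub-tensor Localization}
Let $A=\tau\one_{I_1}\otimes\cdots\otimes\one_{I_k}$ with $\tau>0$, so that $\lambda=\tau(|I_1|\cdots|I_k|)^{1/2}$. If $\lambda\ge C\sigma\sqrt{d\log d}$, then on the event of Corollary~\ref{cor:sup},
\[
\ns{\hA^{(1)}-A}\le C\tau\sigma\sqrt{\max_j|I_j|\log d}\,/\lambda<\tau/3 .
\]
The entries of $\hA^{(1)}$ that exceed $\ns{\hA^{(1)}}/2$ are then exactly those in $I_1\times\cdots\times I_k$. If also $\lambda\ge C\sigma(d_1\cdots d_k)^{1/4}$, the initialization of Proposition~\ref{prop:init}(ii) makes this a polynomial time procedure.

\section{Proofs}\label{sec:proofs}

Except in the lower bounds, we take $\sigma=1$. We write $g$ for a standard Gaussian vector and $\nL\xi=(\EE\nt\xi^s)^{1/s}$. We use two published facts.

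The first is Talagrand's comparison theorem with its tail bound (\citealp[Chapter 2]{Ta}; \citealp[Sections 8.5--8.6]{Ve}). If $Z$ is $1$-sub-Gaussian and $\mathsf p$ is a seminorm with $\mathsf p\le b\nt\cdot$, then
\begin{equation}\label{eq:Tal}
\PP\big\{\mathsf p(Z)>C(\EE\mathsf p(g)+b\sqrt u)\big\}\le2e^{-u},\qquad u\ge0 .
\end{equation}
We call $Z$ \emph{tame} if its law is a $1$-sub-Gaussian law conditioned on an event of probability at least $1/2$. Then \eqref{eq:Tal} holds with $4e^{-u}$ on the right. In particular, $\nL{LZ}\le C(\nt L+\sqrt s\|L\|)$ for every fixed linear map $L$.

The second is that the tensors with norm at most $1$ and multilinear ranks at most $2\br$ have a $\delta$-net of size $(C/\delta)^{CD}$ for $\delta\le1$ \citep{RSS}. Define
\[
\nr X=\sup\{\langle X,T\rangle:\ \nt T\le1,\ T\text{ has multilinear ranks at most }\br\}.
\]
Dudley's bound gives $\EE\nr g\le C\sqrt D$. By \eqref{eq:Tal}, there is a constant $K$ such that
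\begin{equation}\label{eq:good}
\PP\big(\nr{Z^{(i)}}>K\sqrt D\big)\le2e^{-D}.
\end{equation}
A tensor $T$ with ranks at most $a\br$, for an integer $a$, is an orthogonal sum of $a^k$ tensors with ranks at most $\br$. Hence $\langle X,T\rangle\le a^{k/2}\nr X\nt T$. Tangent vectors have ranks at most $2\br$, so $\nt{P_BX}\le C\nr X$.

\subsection{Exchanges between Two Replicates}
Let parties 1 and 2 hold independent inputs $\omega_1$ and $\omega_2$. An \emph{exchange} is a sequence of messages $M_1,M_2,\dots$, each in a fixed finite alphabet. The message $M_t$ is a function of the earlier messages and of $\omega_1$ if $t$ is odd, or of $\omega_2$ if $t$ is even. Let $\cF_t=\sigma(M_1,\dots,M_t)$.

The event that the first $t$ messages equal a list $\tau$ has the form $\{\omega_1\in\mathcal A_\tau\}\cap\{\omega_2\in\mathcal B_\tau\}$. Each of the two sets expresses that the party's entries in $\tau$ are those it would send after the preceding entries. Therefore \emph{$\omega_1$ and $\omega_2$ are independent given $\cF_t$}.

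Fix $m\ge s\ge1$. For a linear map $L$ and a bounded random vector $\xi$, define
\[
|L|_m=\max\{\|L\|,\nt L/\sqrt m\},\qquad
[\xi]_t=\sup\{\nL{L\xi}:\ L\text{ is $\cF_t$-measurable},\ |L|_m\le1\}.
\]
Roughly, $[\xi]_t$ is the part of $\xi$ that can be captured by $m$ directions chosen at time $t$. It has the following properties.

\begin{itemize}
\item[(P1)] It is a seminorm, and $[\xi]_t\le\nL\xi$. If $\Gamma$ is $\cF_t$-measurable with $\|\Gamma\|\le\gamma$, then $[\Gamma\xi]_t\le\gamma[\xi]_t$.
\item[(P2)] Let $\xi$ be determined by $\cF_t$ and one input, and $L$ by $\cF_t$ and the other input. If $|L|_m\le\gamma$, then $\nL{L\xi}\le\gamma[\xi]_t$.
\end{itemize}
Property (P1) is immediate. For (P2), note that $L$ and $\xi$ are independent on each atom of $\cF_t$, so $L$ can be replaced there by the worst deterministic map.

The next lemma splits the noise into a part that acts like fresh noise and a part whose size is controlled by what has been revealed.

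\begin{lemma}\label{lem:split}
Let $Z$ be tame and a function of the input of the party that does not send $M_t$. Suppose that the alphabet sizes of that party's messages before time $t$ have product at most $e^h$. Let $\Gamma$ be an $\cF_t$-measurable linear map with $|\Gamma|_m\le\gamma$, and let $\mathsf q$ be a fixed seminorm with $\EE\mathsf q(g)\le1$. For every $u\ge1$ there are an event $\Omega$ and a decomposition $Z=Z'+Z''$, both determined by $Z$ and $\cF_{t-1}$, such that
\[
\PP(\Omega^c)\le4e^{h-u},\qquad\nL{\one_\Omega\Gamma Z'}\le C\gamma\sqrt m,
\]
and on $\Omega$ we have $\mathsf q(Z')\le C$ and $\nt{Z''}\le C\sqrt u$.
\end{lemma}

\begin{proof}
Say that $Z$ is a function of $\omega_1$. For each atom $\tau$ of $\cF_{t-1}$, define the deterministic seminorms
\[
\mathsf p_\tau(X)=\frac{\big(\EE[\nt{\Gamma X}^s\mid\tau]\big)^{1/s}}{\gamma\sqrt m}+\mathsf q(X),\qquad
\widetilde{\mathsf p}_\tau(X)=\inf_{X''}\Big\{\mathsf p_\tau(X-X'')+\frac{\nt{X''}}{\sqrt u}\Big\}.
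\]
By Jensen's inequality and $m\ge s$, we have $\EE\widetilde{\mathsf p}_\tau(g)\le\EE\mathsf p_\tau(g)\le C$. Also $\widetilde{\mathsf p}_\tau\le\nt\cdot/\sqrt u$. So \eqref{eq:Tal} gives $\PP(\widetilde{\mathsf p}_\tau(Z)>C)\le4e^{-u}$ for each fixed $\tau$.

Let $\Omega$ be the event that $\widetilde{\mathsf p}_\tau(Z)\le C$ for the realized $\tau$. On $\Omega$, choose a measurable near minimizer $Z''$ from a countable dense set, and put $Z'=Z-Z''$. Then $\mathsf p_\tau(Z')\le C$ and $\nt{Z''}\le C\sqrt u$. Given $\tau$, the map $\Gamma$ is a function of $\omega_2$ and is independent of $(\one_\Omega,Z')$. This proves the bound on $\nL{\one_\Omega\Gamma Z'}$.

Finally, a list $\tau$ with $\omega_2\in\mathcal B_\tau$ is determined by $\omega_2$ and by the entries of party 1. Hence $\sum_\tau\PP(\omega_2\in\mathcal B_\tau)\le e^h$, and
\[
\PP(\Omega^c)\le\sum_\tau\PP(\widetilde{\mathsf p}_\tau(Z)>C)\,\PP(\omega_2\in\mathcal B_\tau)\le4e^{h-u}.\qedhere
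\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fat}}
Write $Z_i=Z^{(i)}$ and $E=Z_1QZ_2^\top$, where $Q$ is a fixed orthogonal projector on $\RR^{n_2}$. Given $Z_2$, the $n_1\times n_1$ matrix $E$ is $\|Z_2\|$-sub-Gaussian. By \eqref{eq:Tal}, after enlarging $K$, the event
\[
\cE=\{\|Z_1\|,\|Z_2\|\le K\sqrt n,\ \ \|E\|\le K\sqrt{n_1n}\}
\]
has probability at least $1-Ce^{-n_1}$.

\begin{proposition}\label{prop:prod}
Let $x=x(Z_2)$ and $y=y(Z_1)$ take values in the unit ball of $\RR^{n_1}$. For all $j\ge1$ and $\log n\le s\le n_1/\log n_1$,
\[
\nL{\one_\cE\,x^\top E^jy}\le C^j\sqrt{j!}\,(n_1n)^{j/2}\sqrt{s/n_1}.
\]
\end{proposition}

This gains about $n_1^{-1/2}$ over the operator norm bound. Second moments alone would not give such a gain. Indeed, let $n_1=n_2$ be a power of $2$, and let $Z_i$ be $\pm\sqrt{n_1}$ times a uniformly chosen Kronecker product of real Pauli matrices, with a random sign. Then $Z_i$ has identity covariance and norm $\sqrt{n_1}$, but $(Z_1Z_2^\top)^2=\pm n_1^2I$.

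\begin{proof}
Condition on $\|Z_i\|\le K\sqrt n$ for $i=1,2$. The two matrices are then independent and tame.

For $v$ in the unit ball of $\RR^{n_1}$, let $\operatorname{rd}(v)$ round each coordinate, independently and without bias, to a neighboring point of $n_1^{-1/2}\mathbb Z$. Then $\nt{\operatorname{rd}(v)}\le2$, there are at most $e^{Cn_1}$ possible values, and $\operatorname{rd}(v)-v$ is $n_1^{-1/2}$-sub-Gaussian. The rounding variables are fresh at each use and belong to the input of party 1. Let $\pi$ be a nearest point map onto a $(Kn)^{-1}$-net of the unit ball of $\RR^{n_2}$, of size at most $e^{Cn\log n}$. Put $\operatorname{cl}(v)=v/\max(1,\nt v)$. Consider the exchange $a_0,b_1,a_1,b_2,\dots,a_j$ given by
\[
a_0=\operatorname{rd}(y),\qquad b_t=\pi\Big(\frac{QZ_2^\top a_{t-1}}{2K\sqrt n}\Big),\qquad a_t=\operatorname{rd}\Big(\operatorname{cl}\Big(\frac{Z_1b_t}{2\sqrt{n_1}}\Big)\Big).
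\]

On $\cE$ we have $\nt{Z_1b_t}\le\sqrt{n_1}+n^{-1/2}$, so $\operatorname{cl}$ acts as the identity. Put $\widetilde E=E/(4K\sqrt{n_1n})$, which has norm at most $1/4$ on $\cE$. There, the mean of $a_t$ given $Z_1,Z_2$ and the earlier messages is within $(4n_1n)^{-1/2}$ of $\widetilde Ea_{t-1}$. Hence $\EE[a_j\mid Z_1,Z_2]$ is within $n_1^{-1/2}$ of $\widetilde E^jy$. By Jensen's inequality and (P2),
\begin{equation}\label{eq:jensen}
\nL{\one_\cE\,x^\top\widetilde E^jy}\le\nL{x^\top a_j}+n_1^{-1/2}\le[a_j]+n_1^{-1/2}.
\end{equation}
Here the bracket of a message is taken with respect to all earlier messages, and $m=C_2js$ for a large constant $C_2$.

Since $Z_2$ is independent of $a_0$, we have $[b_1]\le C\sqrt{m/n}$.

To bound $[a_t]$, fix an admissible $L$. Apply Lemma~\ref{lem:split} to $Z_1$ with $\Gamma X=LXb_t$, $\mathsf q=0$, $h=Ctn_1$ and $u=h+n_1$. On $\Omega$ we have $|Z''|_m\le C\sqrt{tn_1}$, so (P2) gives $\nL{\one_\Omega Z''b_t}\le C\sqrt{tn_1}\,[b_t]$. The map $\operatorname{cl}$ multiplies by a scalar in $[0,1]$, and rounding contributes $C\sqrt{m/n_1}$. The event $\Omega^c$ contributes at most $C\PP(\Omega^c)^{1/s}\le C/n_1$. Thus
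\[
[a_t]\le C\sqrt{m/n_1}+C\sqrt t\,[b_t].
\]

To bound $[b_{t+1}]$ for $1\le t<j$, apply Lemma~\ref{lem:split} to $Z_2$ with $\Gamma X=LQX^\top a_t$, $\mathsf q=c\|\cdot\|/\sqrt n$, $h=Cjn\log n$ and $u=mn$. Then $u\ge h+sn$. On $\Omega$ we have
\[
\|Z''\|\le\|Z_2\|+\|Z'\|\le C\sqrt n,\qquad\nt{Z''}\le C\sqrt{mn},
\]
so $|Z''^\top|_m\le C\sqrt n$. As before, (P2) yields
\[
[b_{t+1}]\le C\sqrt{m/n}+C[a_t].
\]
The two recursions give $[a_j]\le C^j\sqrt{j!}\sqrt{m/n_1}$. Substituting in \eqref{eq:jensen} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fat}]
Take $Q=I-HH^\top$ and $V_i=U+Z_iH\Lambda^{-1}$. Then
\[
\Psi:=Y^{(1)}Y^{(2)\top}=V_1\Lambda^2V_2^\top+E .
\]
The signal condition gives $\eta\le c$ and $q:=4K\sqrt{n_1n}/\lambda^2\le c/\sqrt{\log n_1}$. On $\cE$, the series $\mathsf R(z)=\sum_{j\ge0}(E/z)^j$ converges on the circle $|z|=\lambda^2/4$.

Let $X_1=[y,V_1]\one\{\|Z_1H\|\le\lambda\}$ and $X_2=[x,V_2]\one\{\|Z_2H\|\le\lambda\}$. Each $X_i$ is a function of $Z_i$ with norm at most $3$, and both indicators equal $1$ with probability at least $1-4e^{-n_1}$. The norm $\|X_2^\top E^jX_1\|$ is at most twice a maximum of $81^{r+1}$ bilinear forms. Since $s\ge r+1$, this maximum costs only a constant factor in $L^s$. Use Proposition~\ref{prop:prod} for $j\le j_0=\lceil\log n_1\rceil$, together with $j!\le j_0^{j-1}$, and use the operator norm for $j>j_0$. This gives
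\[
\Big\|\one_\cE\sup_{|z|=\lambda^2/4}\|X_2^\top(\mathsf R(z)-I)X_1\|\Big\|_{L^s}
\le Cq\sqrt{\frac s{n_1}}\sum_{j\le j_0}(Cq\sqrt{j_0})^{j-1}+9\sum_{j>j_0}q^j\le C\eta .
\]
By \eqref{eq:Tal}, applied conditionally on $Z_2$ for the term $V_2^\top Z_1H$, the quantities $x^\top(V_1-U)$, $(V_2-U)^\top y$ and $V_2^\top V_1-I$ have norms at most $C\sqrt s/\lambda$ with probability at least $1-Ce^{-s}$. Combining this with Markov's inequality, with probability at least $1-Ce^{-s}$ and uniformly on the circle,
\begin{equation}\label{eq:iso}
\|x^\top\mathsf RV_1-x^\top U\|+\|V_2^\top\mathsf Ry-U^\top y\|+\|V_2^\top\mathsf RV_1-I\|\le C\eta .
\end{equation}

On this event, $\mathsf D(z)=V_2^\top\mathsf RV_1-z\Lambda^{-2}$ is within $1/2$ of $I$ on the circle. We have
\[
\det(z-\Psi)=\det(z-E)\,(-z)^{-r}\det(\Lambda^2)\det\mathsf D(z).
\]
By the argument principle, $\Psi$ has $n_1-r$ eigenvalues inside the circle and $r$ outside. The Woodbury identity gives $(z-\Psi)^{-1}=z^{-1}(\mathsf R-\mathsf RV_1\mathsf D^{-1}V_2^\top\mathsf R)$. Therefore
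\[
\widehat\Pi=\frac1{2\pi\mathrm i}\oint\mathsf RV_1\mathsf D^{-1}V_2^\top\mathsf R\,\frac{dz}z,\qquad\text{while}\qquad
UU^\top=\frac1{2\pi\mathrm i}\oint U(I-z\Lambda^{-2})^{-1}U^\top\frac{dz}z .
\]
Comparing the three factors of the integrands by means of \eqref{eq:iso} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\BB(a)=\{B\in\MM:\nt{B-A}\le a\}$. We need three deterministic lemmas, which are proved in the Appendix.

Fix a base point $B\in\BB(\lambda/2)$ with factors $U_j,\Lambda_j,H_j$. For a tensor $X$, the tangent vector $\xi=P_B(X-B)$ has the coordinates
\[
\xi_0=(X-B)\cdot(U_l^\top),\qquad\xi_j=(I-U_jU_j^\top)\cM_j(X-B)H_j,
\]
and $\nt\xi^2=\sum_{j=0}^k\nt{\xi_j}^2$. Put
\[
S=X\cdot(U_l^\top),\quad G_j=U_j^\top\cM_j(X)H_j,\quad W_j=U_j+\xi_jG_j^{-1},\quad N_j=G_j^{-1}\cM_j(S).
\]
This $W_j$ agrees with the one in \eqref{eq:F} for $Y=X$.

\begin{lemma}\label{lem:chart}
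Suppose that $\nt\xi\le\lambda/4$. Then $\|G_j^{-1}\|\le4/\lambda$, $\|W_j\|\le2$, $\|N_j\|\le2$, and
\begin{equation}\label{eq:N}
N_j=\tH_j^\top+G_j^{-1}\cM_j(\xi_0)(I-\tH_j\tH_j^\top).
\end{equation}
The tensor $F(B,X)=S\cdot(W_j)$ belongs to $\MM$, satisfies $P_B(F(B,X)-X)=0$, and equals $X$ if $X\in\MM$. Moreover,
\begin{equation}\label{eq:R}
F(B,X)-B-\xi=\sum_{j=1}^k\cM_j^{-1}(\xi_jR_j)\quad\text{with}\quad\nt{R_j}\le C\nt\xi/\lambda .
\end{equation}
Finally, $\|P_B-P_{B'}\|\le C\nt{B-B'}/\lambda$ for all $B,B'\in\BB(\lambda/2)$.
\end{lemma}

\begin{lemma}\label{lem:stab}
There are a constant $c_0$ and a radius $\rho=C\sqrt D$ with the following property. If $\lambda\ge C_1\sqrt D$ and $\nr{Y-A}\le K\sqrt D$, then Lemma~\ref{lem:chart} applies to $X=Y$ for every $B\in\BB(c_0\lambda)$. The map $F(\cdot,Y)$ sends $\BB(c_0\lambda)$ into $\BB(\rho)$ and has Lipschitz constant at most $C\sqrt D/\lambda$ there.
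\end{lemma}

\begin{lemma}\label{lem:lin}
Let $\lambda\ge C_1\sqrt{rD}$, $m\ge1$ and $B\in\BB(\rho)$.

(i) For every linear map $L$ there is a linear map $L'$, depending only on $L$ and $B$, such that $|L'|_m\le C|L|_m$ and
\[
\nt{L(B'-B)}\le\nt{L'P_B(B'-B)}\quad\text{for all }B'\in\BB(\rho).
\]

(ii) For every tensor $X$ there is a linear map $L_X$, depending only on $X$ and $B$, such that
\[
|L_X|_m\le\frac{C\sqrt r}\lambda\Big(\nr X+\frac{\nt X}{\sqrt m}\Big),\qquad
\nt{P_{B'}P_B^\perp X}\le\nt{L_X(B'-B)}\quad\text{for all }B'\in\BB(\rho).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Condition on $\nr{Z^{(i)}}\le K\sqrt D$ for $i=1,2$. By \eqref{eq:good} this removes an event of probability at most $4e^{-D}$, and the two noises are then independent and tame. We treat $\hA^{(1)}$. The same argument, with the copies interchanged and starting from $\hA_1$, treats $\hA^{(2)}$. Taking $C_1$ large, we may assume that $\theta$ is smaller than any given constant.

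\paragraph{Step 1: starting from the truth.}
Let $A_0=A$ and $A_t=F(A_{t-1},Y_t)$. By Lemma~\ref{lem:stab}, on $\cE_0$,
\[
\nt{\hA^{(1)}-A_{2t_*-1}}\le C\rho\,4^{-t_*}\le C\theta,
\]
and $\nt{A_t-A_{t-2}}\le\rho(C\theta)^{t-2}$ for $t\ge2$. By Lemma~\ref{lem:chart}, $P_A(A_1-A)=P_AZ^{(1)}$.

Normalize $\|L\|=1$ and put $m_0=(\nt L+\sqrt s)^2$. We will prove that for every $q\ge3$,
\begin{equation}\label{eq:incr}
\nL{LP_A(A_q-A_{q-2})}\le Cq\sqrt{m_0}\,\big(q(C\theta)^{q-2}+\theta2^{-q}\big).
\end{equation}
Summing over odd $q$ gives $C\theta\sqrt{m_0}$, and Markov's inequality then proves (a).

\paragraph{Step 2: a rounded exchange.}
Fix $q$ and put $\delta=\theta2^{-q}$. Let $\pi$ be a nearest point map onto a $\delta$-net of $\BB(\rho)$ of size at most $(C\rho/\delta)^{CD}$. Define the exchange
\[
B_0=A,\qquad B_t=\pi(F(B_{t-1},Y_t)),\qquad1\le t\le q .
\]
It is used only in the analysis. Since $\theta\ge1/D$, the product of all alphabet sizes is at most $e^h$ with $h=Cq^2D\log D$. Take $m=C_2q^2m_0$ and $u=mD$, with $C_2$ so large that $u\ge h+sD$.

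Write $P_t=P_{B_t}$, $\Delta_t=B_t-B_{t-2}$ and $\phi_t=[\Delta_t]_{t-1}$. Lemmas~\ref{lem:chart} and~\ref{lem:stab} give
\begin{equation}\label{eq:shadow}
\nt{B_t-A_t}\le2\delta,\qquad\nt{P_{t-1}(Y_t-B_t)}\le\delta,\qquad
\|P_tP_{t-2}^\perp\|\le\gamma_t:=C\big((C\theta)^{t-1}+\delta\big).
\end{equation}

Apply Lemma~\ref{lem:lin}(i) with the base point $B_{t-1}$, and then (P1) with $\|P_t-P_{t-1}\|\le C\theta$. We obtain
\[
\phi_{t+1}\le C[P_{t-1}\Delta_{t+1}]_t\le C[P_t\Delta_{t+1}]_t+C\theta\phi_{t+1}.
\]
Since $\phi_{t+1}$ is finite, it follows that
\begin{equation}\label{eq:tan}
\phi_{t+1}\le C[P_t\Delta_{t+1}]_t,\qquad t\ge1 .
\end{equation}
By \eqref{eq:shadow}, $P_1\Delta_2$ is within $\delta$ of $P_1Z^{(2)}$. As $Z^{(2)}$ is independent of $\cF_1$, we get $\phi_2\le C\sqrt m$.

\paragraph{Step 3: the recursion.}
Let $2\le t<q$, and write $Y=A+Z$ for the copy used at both times $t-1$ and $t+1$. We have
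\[
P_t\Delta_{t+1}=P_t(B_{t+1}-Y)+P_tP_{t-2}(Y-B_{t-1})+P_tP_{t-2}^\perp(Y-B_{t-1}).
\]
By \eqref{eq:shadow}, each of the first two terms has norm at most $\delta$.

For the third term, fix an $\cF_t$-measurable $\widetilde L$ with $|\widetilde L|_m\le1$. Apply Lemma~\ref{lem:split} to $Z$ with $\Gamma=\widetilde LP_tP_{t-2}^\perp$ and $\mathsf q=c\nr\cdot/\sqrt D$. Write
\[
Y-B_{t-1}=Z'+X,\qquad X=Z''+A-B_{t-1}.
\]
There are three contributions.

First, Lemma~\ref{lem:split} gives $\nL{\one_\Omega\Gamma Z'}\le C\gamma_t\sqrt m$.

Second, on $\Omega$ we have $\nr X\le\nr Z+\nr{Z'}+\rho\le C\sqrt D$ and $\nt X\le C\sqrt{mD}$. Lemma~\ref{lem:lin}(ii), with $B=B_{t-2}$ and $B'=B_t$, gives
\[
\nt{\Gamma X}\le\nt{L_X\Delta_t},\qquad|L_X|_m\le C\sqrt{rD}/\lambda\le C\theta .
\]
The map $\one_\Omega L_X$ is determined by $Z$ and $\cF_{t-1}$, whereas $\Delta_t$ is determined by the \emph{other} copy and $\cF_{t-1}$. So (P2) applies and gives $\nL{\one_\Omega\Gamma X}\le C\theta\phi_t$.

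Third, $P_tP_{t-2}^\perp$ is the adjoint of a map whose values have ranks at most $4\br$. Hence
\[
\nt{\Gamma(Y-B_{t-1})}\le C\gamma_t\nr{Y-B_{t-1}}\le C\gamma_t\sqrt D
\]
everywhere. Since $\PP(\Omega^c)^{1/s}\le4e^{-D}$, the event $\Omega^c$ contributes at most $C\gamma_t$.

Take the supremum over $\widetilde L$ and use \eqref{eq:tan}. This yields
\[
\phi_{t+1}\le C\theta\phi_t+C\sqrt m\,\big((C\theta)^{t-1}+\delta\big),
\]
with constants that do not depend on $t$, $q$ or $m$. Therefore $\phi_q\le C\sqrt m\,(q(C\theta)^{q-2}+\delta)$. As $|LP_A|_m\le1$, the left side of \eqref{eq:incr} is at most $\phi_q+4\delta$. This proves \eqref{eq:incr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use Lemma~\ref{lem:chart} with the base point $A$ and $X=\hA^{(i)}\in\BB(\rho)$. By \eqref{eq:P}, $\nt{P_AT}\le2\sum_j\prod_{l\ne j}\alpha_l$. Apply (a) to the functional $\langle P_AT,\cdot\rangle$. Apply (a) and \eqref{eq:Tal} also to the maps $\xi\mapsto x_j^\top\xi_j$, which have operator norm at most $1$ and Euclidean norm at most $\sqrt r$. We get
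\begin{equation}\label{eq:rows}
|\langle\xi-P_AZ^{(i)},T\rangle|\le C\theta\sqrt s\sum_j\prod_{l\ne j}\alpha_l,\qquad\nt{x_j^\top\xi_j}\le C\sqrt{r+s}.
\end{equation}
Expand $\hA^{(i)}=S\cdot(U_j+\xi_jG_j^{-1})$ according to the set $J$ of modes in which $\xi_jG_j^{-1}$ is chosen. The terms with $|J|\le1$ add up to
\[
A+\xi+\sum_j\cM_j^{-1}\big(\xi_j(N_j-\tH_j^\top)U_{-j}^\top\big).
\]
By \eqref{eq:N} and \eqref{eq:rows}, the $j$th summand, paired with $T$, is at most
\[
C\sqrt{r+s}\,\frac\rho\lambda\prod_{l\ne j}\alpha_l\le C\theta\sqrt s\prod_{l\ne j}\alpha_l .
\]
If $|J|\ge2$, choose $j\in J$. The mode-$j$ unfolding of that term is $\xi_jN_j$ times the transposed Kronecker product of the remaining factors. Paired with $T$, it is at most $C\sqrt{r+s}\,w^{|J|-1}\prod_{l\notin J}\alpha_l$. Since $\sqrt{r+s}=\lambda w$, this proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
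Apply (b) and \eqref{eq:rows} with $s=(k+12)\log d$ to all tuples of canonical basis vectors. Bound $|\langle Z^{(i)},P_AT\rangle|$ by $C\sqrt s\,\nt{P_AT}$. The signal condition gives $w\le Cd^{-1/2}$ and $\lambda w^2\le C\sqrt{s/d}$. Since $\|U_l\|_{2,\infty}\ge d^{-1/2}$, each term with $|J|\ge2$ is at most $C\sqrt s\prod_{l\ne j}\|U_l\|_{2,\infty}$ for any $j\in J$. The last claim follows from $W_j-U_j=\xi_jG_j^{-1}$ and \eqref{eq:rows}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{Upper bounds.}
The zero estimator gives $\varepsilon_\nu\le1$, so we may assume that the claimed rate is below a small constant. Write $A=a\,u_1\otimes\cdots\otimes u_k$ with $a\ge\lambda$ and unit vectors $u_j$. Note that $\ns{u_j}\ge d^{-1/2}$. The bound for $\nu=2$ then follows from Corollary~\ref{cor:sup} and Proposition~\ref{prop:init}(i).

For $\nu=1$, let $\hA=F(\hA_0,Y)$ with $\hA_0$ as in Proposition~\ref{prop:init}(i). The proof of that proposition gives $\nt{\hA_0-A}\le C\sqrt d$. By Lemma~\ref{lem:stab}, $\nt{\hA-F(A,Y)}\le Cd/\lambda$. Hence, with high probability, all entries of the coordinates $\xi_j$ of $P_A(\hA-A)$ are bounded by $\zeta=C(\sqrt{\log d}+d/\lambda)$. Lemma~\ref{lem:chart} reads
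\[
\hA=(a+\xi_0)\bigotimes_{j=1}^k\Big(u_j+\frac{\xi_j}{a+\xi_0}\Big),
\]
which gives $\ns{\hA-A}\le C(\zeta\sqrt d/\lambda)\ns A$.

\paragraph{Lower bound for both $\nu$.}
Let $u=d^{-1/2}(1,\dots,1)^\top$ and $\delta=\min\{d^{-1/2},\sigma\sqrt{\log d}/(4\lambda)\}$. Consider the $d$ signals $A_l=\lambda(u+\delta e_l)\otimes u^{\otimes(k-1)}$ with i.i.d.\ $\mathcal N(0,\sigma^2)$ noise. The pairwise Kullback--Leibler divergences are at most $2\lambda^2\delta^2/\sigma^2\le(\log d)/8$. For $l\ne l'$ we have $\ns{A_l-A_{l'}}\ge\frac12\delta\sqrt d\,\ns{A_l}$. Fano's inequality gives $\varepsilon_\nu\ge\delta\sqrt d/4$.

\paragraph{Lower bound for $\nu=1$.}
Now let $\delta=\min\{d^{-1/2},\sigma^2d/(48\lambda^2)\}$, $u'=u+\delta e_1$ and $z=u^{\otimes(k-2)}$. Draw $v\sim\mathcal N(0,I/d)$. Compare the signals $A=2\lambda u\otimes v\otimes z$ and $A'=2\lambda u'\otimes v\otimes z$, with independent Gaussian noises whose respective covariances are
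\[
\Sigma=\tfrac34\sigma^2I,\qquad\Sigma'=\Sigma+\frac{4\lambda^2}d(uu^\top-u'u'^\top)\otimes I\otimes zz^\top .
\]
Since $\|uu^\top-u'u'^\top\|\le3\delta$, both covariances lie between $\sigma^2I/2$ and $\sigma^2I$. The observation has the same Gaussian law in the two models. Both signals have norm at least $\lambda$ with probability at least $1-e^{-cd}$.

Suppose that an estimator attains an accuracy $\varepsilon\le1/3$. Under the common law, it is $\varepsilon$-accurate for some signal of the first type with probability greater than $1/2$, and likewise for the second type. So one value of the estimator is $\varepsilon$-accurate for nonzero signals $A$ and $A'$ of the two types, possibly with different $v$. Then $\ns{A-A'}\le3\varepsilon\ns{A'}$. The first two mode-$1$ slices of $A$ coincide, while those of $A'$ differ by at least $\frac12\delta\sqrt d\,\ns{A'}$ in sup-norm. Hence $\varepsilon\ge\delta\sqrt d/12$.\qed

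\subsection{Proof of Theorem~\ref{thm:cluster}}
Here $U=\ell/\sqrt n$ and $\lambda=\sqrt n\nt\beta$. The assumptions imply the conditions of Theorem~\ref{thm:fat} with $s=4s_0$, and they give $\eta\le c/\sqrt n$. By a union bound, $|\widehat\Pi_{l1}-\ell_l\ell_1/n|<1/n$ for all $l$ with probability at least $1-1/n$. This proves the first claim.

For the converse, let $\ell$ and $\ell'$ differ in one coordinate, so that $\|\ell\ell^\top-\ell'\ell'^\top\|\le2\sqrt n$. Draw $\beta\sim\mathcal N(0,4b^2I/p)$. Use the noise covariance $\Sigma=\frac34\sigma^2I$ with $\ell$, and $\Sigma+(4b^2/p)(\ell\ell^\top-\ell'\ell'^\top)\otimes I$ with $\ell'$. Both lie in the stated range, and the observation has the same law in the two models. Any procedure therefore fails with probability at least $1/2$ in one of them. Since $\PP(\nt\beta<b)\le e^{-cp}$, the claim follows.\qed

\begin{thebibliography}{99}\small
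\bibitem[Abbe et~al.(2020)]{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Absil and Malick(2012)]{AM} P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem[Agterberg et~al.(2022)]{ALP} J. Agterberg, Z. Lubberts and C. Priebe. Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
\bibitem[Agterberg and Zhang(2024)]{AZ} J. Agterberg and A. Zhang. Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381, 2024.
\bibitem[Bao et~al.(2025)]{BCLL} Z. Bao, K. M. Cheong, J. Lee and Y. Li. Signal detection from spiked noise via asymmetrization. arXiv:2504.19450, 2025.
\bibitem[Cai et~al.(2021)]{CLCPC} C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.}, 49, 2021.
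\bibitem[Chamberlain and Rothschild(1983)]{CR} G. Chamberlain and M. Rothschild. Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica}, 51, 1983.
\bibitem[Chen et~al.(2021)]{CCF} Y. Chen, C. Cheng and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Dziembowski and Pietrzak(2007)]{DP} S. Dziembowski and K. Pietrzak. Intrusion-resilient secret sharing. In \emph{FOCS}, 2007.
\bibitem[Koch and Lubich(2010)]{KL} O. Koch and C. Lubich. Dynamical tensor approximation. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.
\bibitem[Koltchinskii and Xia(2016)]{KX} V. Koltchinskii and D. Xia. Perturbation of linear forms of singular vectors under Gaussian noise. In \emph{High Dimensional Probability VII}, 2016.
\bibitem[Ma and Xia(2024)]{MX} W. Ma and D. Xia. Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225, 2024.
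\bibitem[Ndaoud(2022)]{Nd} M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Nisan and Wigderson(1993)]{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem[Rauhut et~al.(2017)]{RSS} H. Rauhut, R. Schneider and \v Z. Stojanac. Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra Appl.}, 523, 2017.
\bibitem[Talagrand(2014)]{Ta} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem[Vershynin(2018)]{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Xia et~al.(2022)]{XZZ} D. Xia, A. Zhang and Y. Zhou. Inference for low-rank tensors---no need to debias. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Xia and Zhou(2019)]{XZ} D. Xia and F. Zhou. The sup-norm perturbation of HOSVD and low rank tensor denoising. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1707.01207.
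\bibitem[Zhang and Xia(2018)]{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:chart}}
We have $\underline\Lambda(B)\ge\lambda/2$, $\cM_j(S)=\Lambda_j\tH_j^\top+\cM_j(\xi_0)$ and $G_j=\Lambda_j+\cM_j(\xi_0)\tH_j$. These identities give \eqref{eq:N} and the three norm bounds.

Since $U_j^\top W_j=I$ and $G_j$ is invertible, $F=S\cdot(W_j)$ belongs to $\MM$. It satisfies $F\cdot(U_l^\top)=S$ and $\cM_j(F)H_j=W_jG_j=\cM_j(X)H_j$. Thus $P_B(F-X)=0$. If $X\in\MM$, then $W_j$ spans the column space of $\cM_j(X)$, and $W_jU_j^\top$ is the identity on that space. So $F=X$.

To prove \eqref{eq:R}, replace $W_j$ by $U_j$ one mode at a time. This gives
\[
F-S\cdot(U_l)=\sum_j\cM_j^{-1}\big(\xi_jG_j^{-1}\cM_j(S_j)\big),
\]
where $S_j$ is $S$ multiplied by $U_l$ in the modes $l<j$ and by $W_l$ in the modes $l>j$. Let $S_j^0$ be $S$ multiplied by $U_l$ in all modes $l\ne j$. Then \eqref{eq:R} holds with
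\[
R_j=(N_j-\tH_j^\top)U_{-j}^\top+G_j^{-1}\cM_j(S_j-S_j^0).
\]
The first term has Euclidean norm at most $4\nt{\xi_0}/\lambda$. The difference $S_j-S_j^0$ telescopes into at most $k$ tensors, each of norm at most $C\nt{S\times_l\xi_lG_l^{-1}}=C\nt{\xi_lN_l}\le C\nt\xi$ for some $l$. This proves the bound on $R_j$.

Finally, if $M$ and $M'$ are matrices of equal rank, then their column projectors differ in operator norm by at most $\|M-M'\|\,\|M^+\|$, and so do their row projectors. With \eqref{eq:P}, this gives the last claim.\qed

\section{Proof of Lemma~\ref{lem:stab}}
Let $B,B',B''\in\BB(5c_0\lambda)$. By Lemma~\ref{lem:chart}, for small $c_0$,
\[
\nt{P_{B''}^\perp(B'-B)}\le\nt{P_B^\perp(B'-B)}+\|P_B-P_{B''}\|\,\nt{B'-B}\le\tfrac12\nt{B'-B}.
\]
Therefore
\begin{equation}\label{eq:three}
\nt{B'-B}\le2\nt{P_{B''}(B'-B)}.
\end{equation}

Now let $B\in\BB(c_0\lambda)$ and $F=F(B,Y)$. Then $\nt{P_B(Y-B)}\le c_0\lambda+C\sqrt D\le2c_0\lambda$, so \eqref{eq:R} gives $F\in\BB(5c_0\lambda)$. By \eqref{eq:three},
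\[
\nt{F-A}\le2\nt{P_B(F-A)}=2\nt{P_B(Y-A)}\le C\sqrt D=:\rho .
\]
For $B'\in\BB(c_0\lambda)$ and $F'=F(B',Y)$, we have $P_B(F-F')=P_BP_{B'}^\perp(Y-F')$. The adjoint $P_{B'}^\perp P_B$ has norm at most $C\nt{B-B'}/\lambda$, and its values have ranks at most $4\br$. Hence \eqref{eq:three} gives
\[
\nt{F-F'}\le C\nr{Y-F'}\,\nt{B-B'}/\lambda\le C\sqrt D\,\nt{B-B'}/\lambda .\qed
\]

\section{Proof of Lemma~\ref{lem:lin}}
Use the notation of Lemma~\ref{lem:chart} with the base point $B$ and the tensor $B'$, so that $B'=S\cdot(W_j)$. The coordinates $\xi_j$ are linear in $B'-B$. A sum of boundedly many terms $\nt{L_a\xi}$ is at most $\nt{L\xi}$ for a single stacked map $L$ with $|L|_m\le C\max_a|L_a|_m$. So it suffices to give bounds by such sums.

\paragraph{Part (i).}
Let $|L|_m=1$, and let $T_a$ be the rows of $L$, viewed as tensors. The matrix $\Sigma_j=\sum_a\cM_j(T_a)\cM_j(T_a)^\top$ has trace at most $m$. Let $Q_j$ project onto its eigenvectors with eigenvalue greater than $1$, so that $Q_j$ has rank at most $m$. Use $\|L\|\le1$ for the part $Q_j\xi_j$ and the Cauchy--Schwarz inequality for the rest. This gives
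\[
\nt{L\cM_j^{-1}(\xi_jR_j)}\le\nt{R_j}\big(\nt{Q_j\xi_j}+\nt{\Sigma_j^{1/2}Q_j^\perp\xi_j}\big).
\]
Since $\xi_j$ has at most $r$ columns, the maps $\xi\mapsto Q_j\xi_j$ and $\xi\mapsto\Sigma_j^{1/2}Q_j^\perp\xi_j$ both have $|\cdot|_m\le\sqrt r$. Also $\sqrt r\,\nt{R_j}\le C\sqrt r\rho/\lambda\le C$. Adding the term $\nt{L\xi}$ and using \eqref{eq:R} proves (i).

\paragraph{Part (ii).}
Replace $X$ by $P_B^\perp X$. This does not increase $\nt X$, and it multiplies $\nr X$ by at most a constant. Then $X\cdot(U_l^\top)=0$ and $\cM_j(X)H_j=0$ for all $j$.

The column space of $\cM_j(B')$ is spanned by $W_j$, and its row space by $K_j=W_{-j}N_j^\top$. Since $U_j^\top W_j=I$ and $H_j^\top K_j=I$, both matrices have all singular values at least $1$. By \eqref{eq:P},
\begin{equation}\label{eq:PBX}
\nt{P_{B'}X}\le\nt{X\cdot(W_l^\top)}+\sum_j\nt{\cM_j(X)K_j}.
\end{equation}

We use three facts, where $\nr\cdot$ is defined in the same way for tensors of any size.
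\begin{itemize}
\item $\nr{X'\times_lM}\le\|M\|\,\nr{X'}$.
\item $\nr{X'}=\nt{X'}$ if $X'$ has size $r_1\times\cdots\times r_k$.
\item $\nt{\cM_j(X')N^\top}\le\|N\|\,\nr{X'}$ if $X'$ has dimension $r_l$ in every mode $l\ne j$ and $N$ has at most $r_j$ rows.
\end{itemize}
For the third fact, pair the left side with a matrix $M$ and note that $\cM_j^{-1}(MN)$ has ranks at most $\br$.

Telescope $W_l=U_l+\xi_lG_l^{-1}$ in \eqref{eq:PBX}. By \eqref{eq:N} and $\cM_j(X)H_j=0$, we have $\cM_j(X)U_{-j}N_j^\top=\cM_j(X)U_{-j}\cM_j(\xi_0)^\top G_j^{-\top}$. The three facts then give
\begin{equation}\label{eq:PBX2}
\nt{P_{B'}X}\le\frac C\lambda\sum_{j=1}^k\Big(\nr{X\times_j\xi_j^\top}+\nt{\cM_j(X)U_{-j}\cM_j(\xi_0)^\top}\Big).
\end{equation}
The map $\xi\mapsto\cM_j(X)U_{-j}\cM_j(\xi_0)^\top$ has operator norm at most $\|\cM_j(X)U_{-j}\|\le\nr X$ and Euclidean norm at most $\sqrt r\,\nt X$.

For the other term, let $Q_j$ project onto the left singular vectors of $\cM_j(X)$ with singular value greater than $\nt X/\sqrt m$. There are at most $m$ of them, and
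\[
\nr{X\times_j\xi_j^\top}\le\nr X\,\nt{Q_j\xi_j}+\nt{\cM_j(X)^\top Q_j^\perp\xi_j}.
\]
The two maps on the right have $|\cdot|_m$ at most $\sqrt r\,\nr X$ and $\sqrt{r/m}\,\nt X$, respectively. All of these maps depend only on $X$ and $B$. Substituting in \eqref{eq:PBX2} proves (ii).\qed

\section{Proof of Proposition~\ref{prop:init}}
A tensor with ranks at most $\br$ that lies within $c_0\lambda$ of $A$ belongs to $\MM$. So it suffices to bound the distance.

(i) Optimality gives $\nt{\hA_0-A}^2\le2\langle Z^{(1)},\hA_0-A\rangle\le C\nr{Z^{(1)}}\nt{\hA_0-A}$. By \eqref{eq:good}, $\nt{\hA_0-A}\le C\sqrt D\le c_0\lambda$ with probability at least $1-2e^{-D}$.

(ii) Fix a mode $j$. Put $X_i=\cM_j(Y^{(i)})H_j$ and $Z_i=\cM_j(Z^{(i)})$, where $H_j$ is the factor of $A$. Then
\[
\cM_j(Y^{(1)})\cM_j(Y^{(2)})^\top=X_1X_2^\top+E,\qquad E=Z_1(I-H_jH_j^\top)Z_2^\top .
\]
As in the proof of Theorem~\ref{thm:fat}, with probability at least $1-Ce^{-d_j}$ we have $\|E\|\le C(d+\sqrt{d_1\cdots d_k})$ and $\|Z_iH_j\|\le C\sqrt d$. On this event the smallest singular value of $X_2$ is at least $\lambda/2$. Since $X_1X_2^\top$ has rank at most $r_j$, we have $\|\widehat Q_j^\perp X_1X_2^\top\|\le2\|E\|$. Hence
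\[
\nt{\widehat Q_j^\perp\cM_j(A)}\le\sqrt r\,\big(4\|E\|/\lambda+\|Z_1H_j\|\big)\le\frac{c_0\lambda}{2k}.
\]
The claim follows from $\nt{\hA_0-A}\le\nr{Z^{(1)}}+\sum_j\nt{\widehat Q_j^\perp\cM_j(A)}$ and \eqref{eq:good}.\qed

\end{document}
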